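\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}
\newcommand{\one}{\mathbf{1}}

\title{A majority vote separates edge embeddings\\ from node embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rohatgi, Marwah, Lipton, Lu, Moitra and Risteski proved that, with bounded memory, edge embeddings can reduce the depth a graph neural network needs for MAP inference from $\Omega(\sqrt n)$ to a constant. Their edge protocol reassembles the whole input and runs a dynamic program on it. We give a simpler proof using maximum cut on wheels that share a hub. Counting triangles gives a formula for every optimum of every input, and both halves of the separation follow from this formula. The edge protocol becomes a majority vote. It uses two potentials, two rounds and one bit of memory, and none of these numbers can be lowered.
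\end{abstract}

\section{Introduction}

A graph neural network (GNN) can keep its hidden states on the nodes of a graph or on its edges. The choice matters near a vertex of high degree. With node states, that vertex shows one short string to all of its neighbors. With edge states, the edges at that vertex can all read one another.

\citet{rohatgi} turned this observation into a depth separation for maximum a-posteriori (MAP) inference in pairwise graphical models. For each $n$, their main theorem provides a graph with $O(n)$ vertices and edges and a class of $O(1)$ potentials with two properties. First, every node protocol for MAP inference with $T$ rounds and $B$ bits of memory has $TB\ge\sqrt n-1$. Second, some edge protocol solves the problem with $O(1)$ rounds, $O(1)$ bits and linear-time updates.

The obstacle in such a theorem is that the edges at the hub, which are added to carry messages, also carry potentials. The lower bound may choose these potentials, but the upper bound must handle every choice. In the original construction this leaves an optimization problem, which is solved by a separate algorithm. In this paper we choose the graph and the potentials so that the optimum can simply be written down.

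\section{Overview of results}

Our graph consists of about $\sqrt n$ even cycles, all joined to one hub. The input gives each edge one of two nearly equal weights, and the task is to find a maximum cut.

\begin{theorem*}[Informal]
For this task, node protocols need $TB>\sqrt n$, while an edge protocol needs only two rounds and one bit.
\end{theorem*}

The formal statement is Theorem~\ref{thm:main}. It implies the theorem of \citet{rohatgi} in full, including the bound on running time.

\paragraph{What becomes simpler.}
Whatever the input, every maximum cut alternates around every cycle (Lemma~\ref{lem:cuts}). Each cycle therefore has just two candidate colorings, and its edges to the hub choose between them by a vote. This removes three parts of the original upper bound: moving the other inputs onto the hub's edges, optimizing over the hub's value, and the dynamic program with its backtracking pass. The same lemma supplies the hard inputs for the lower bound. There we keep the known counting idea, but need only compare two runs on one cycle, in place of a general information-flow lemma.

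\paragraph{Fixed potentials.}
One of our two weights depends on $n$. The original theorem allows this, since it chooses the potentials after $n$, but the potentials in its proof do not depend on $n$. Section~\ref{sec:fixed} recovers this extra property with odd cycles and one more round, still without a dynamic program. That section is not needed for Theorem~\ref{thm:main}.

\begin{center}
\begin{tabular}{lcccl}
\toprule
 & Potentials & Rounds & Bits & Last edge update\\
\midrule
\citet{rohatgi} & 4 & 3 & 4 & dynamic program\\
Theorem~\ref{thm:main} & 2 & 2 & 1 & compare two counts\\
Theorem~\ref{thm:fixed} & 2 & 3 & 1 & locate a smallest bit\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Works}

\paragraph{Edge embeddings:}
The two models, the separation theorem, and the use of a hub whose edges communicate directly are due to \citet{rohatgi}. Theirs is the only earlier proof of the theorem that we know. It rests on their Lemma~2 (information flow) and Lemma~8 (dynamic programming), neither of which we invoke. \citet{barcelo} study edge-based GNNs from the different viewpoint of color refinement.

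\paragraph{Bottleneck lower bounds:}
The mechanism of our lower bound is not new. It combines locality \citep{linial} with a count of the hub's possible histories, as in \citet{rohatgi}. Earlier, \citet[Lemmas~5.1 and~5.2]{chechik} used this argument for reachability in the Broadcast CONGEST model, on paths joined to a common vertex. Long paths with a congested shortcut go back at least to \citet{peleg}. Other communication bounds for GNNs appear in \citet{loukas} and \citet{marcoccia}.

\paragraph{Frustrated triangles:}
Every two-coloring of a triangle has a monochromatic edge. Summing this fact over triangles is a classical way to bound antiferromagnetic energies and cuts \citep{wannier,barahona}, and breaking ties by a small perturbation is also standard. Our contribution is a construction in which these facts replace the optimization step of the separation.

\section{Setup}

\paragraph{Notation.}
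Let $G=(V,E)$ be a graph. The set $N_G(v)$ consists of $v$ and its neighbors, $M_G(v)$ of the edges containing $v$, and $M_G(e)$ of the edges meeting $e$, including $e$.\footnote{\citet{rohatgi} make adjacency reflexive by adding loops, on which their construction places no inputs. We likewise place none. The proof of Theorem~\ref{thm:main} also works if loops carry potentials, since there a loop only adds a constant to the energy.}
An input is a map $I\in\Phi^E$, where $\Phi$ is a finite alphabet.

\paragraph{Protocols with bounded memory.}
We use the models of \citet{rohatgi}. A protocol has $T\ge1$ rounds and $B\ge1$ bits of memory. Its states $P_t(\cdot\,;I)$ lie in $\{0,1\}^B$ and start from $P_0\equiv0$. All the functions $f$ and $\tilde f$ below are arbitrary.

\begin{definition}[Node message-passing protocol]
In round $t\in[T]$, vertex $v$ takes the state
\[
P_t(v;I)=f_{t,v}\bigl((P_{t-1}(u;I))_{u\in N_G(v)},\,(I(e))_{e\in M_G(v)}\bigr).
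\]
Its output is the first bit of $P_T(v;I)$.
\end{definition}

\begin{definition}[Edge message-passing protocol]
In round $t\in[T]$, edge $e$ takes the state
\[
P_t(e;I)=f_{t,e}\bigl((P_{t-1}(e';I))_{e'\in M_G(e)},\,I(e)\bigr).
\]
The output of vertex $v$ is a bit $\tilde f_v\bigl((P_T(e;I))_{e\in M_G(v)}\bigr)$.
\end{definition}

A protocol \emph{computes} $g:\Phi^E\to\{0,1\}^V$ if each vertex $v$ outputs $g(I)_v$ on each input $I$.

\section{Depth separation from maximum cuts of wheels}\label{sec:main}

\begin{definition}[MAP evaluation]
Let $\Phi$ be a finite class of potentials $\{0,1\}^2\to\mathbb R$. On input $I\in\Phi^E$, the \emph{energy} of a coloring $x\in\{0,1\}^V$ is
\[
H_I(x)=\sum_{e=\{u,v\}\in E}I(e)(x_u,x_v).
\]
A \emph{MAP configuration} is a mode of $p_I(x)\propto\exp(-H_I(x))$, that is, a coloring of least energy. A \emph{MAP evaluator} is a function $g$ sending each input to one of its MAP configurations.
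\end{definition}

\begin{theorem}[Main]\label{thm:main}
For every integer $n\ge1$, there are a graph $G$ with $O(n)$ vertices and edges and a class $\Phi$ of two potentials with the following properties.
\begin{enumerate}
\item If a node message-passing protocol with $T$ rounds and $B$ bits computes any MAP evaluator for $G$ and $\Phi$, then $TB>\sqrt n$.
\item Some edge message-passing protocol with two rounds and one bit computes a MAP evaluator for $G$ and $\Phi$. Each of its updates $f_{t,e}$ takes $O(|M_G(e)|)$ time.
\end{enumerate}
\end{theorem}

\paragraph{Construction:}
Let $m=\lfloor\sqrt n\rfloor+1$. Take $m$ disjoint cycles of length $2m$, called \emph{rims}. The vertices of rim $j\in[m]$ are $(0,j),\dots,(2m-1,j)$, in cyclic order. Join each rim vertex to a common \emph{hub} $0$ by a \emph{spoke}. Rim $j$ and its spokes form \emph{wheel} $j$. The graph has $2m^2+1$ vertices and $4m^2$ edges. Let $\Phi=\{\phi_0,\phi_1\}$, where
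\[
\phi_b(x_u,x_v)=\Bigl(1+\frac{b}{2m}\Bigr)\,\one[x_u=x_v].
\]
We identify $\phi_b$ with the bit $b$, and call an edge \emph{heavy} if its bit is $1$. The energy is the total weight of the monochromatic edges, so the MAP configurations are the maximum cuts. For $c\in\{0,1\}$, let $h_j(c)$ be the number of heavy spokes $\{0,(i,j)\}$ with $i\equiv c\pmod 2$.

\begin{lemma}\label{lem:cuts}
A coloring $x$ is a MAP configuration if and only if, for each $j$, there is a minimizer $c_j\in\{0,1\}$ of $h_j$ such that
\begin{equation}\label{eq:alt}
x_{(i,j)}\equiv x_0+i+c_j\pmod 2\qquad\text{for all }i.
\end{equation}
\end{lemma}

\begin{proof}
Once $x_0$ is fixed, each wheel can be minimized separately. If rim $j$ alternates, then \eqref{eq:alt} holds for some $c_j$. The monochromatic edges of the wheel are then the $m$ spokes with $i\equiv c_j$, and its energy is $m+h_j(c_j)/(2m)<m+1$.

Otherwise some rim edge is monochromatic. It lies in just one of the wheel's $2m$ triangles. Each of the other $2m-1$ triangles also has a monochromatic edge, and no edge lies in more than two triangles. So there are at least $m$ further monochromatic edges, and the energy is at least $m+1$.

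The optimal rims are thus the alternating ones with $h_j(c_j)$ least. Their energy is the same for both values of $x_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound for node protocols.}
Let $P$ compute a MAP evaluator $g$. For $y\in\{0,1\}^m$, let $I^y$ be the input whose heavy edges are exactly the spokes $\{0,(y_j,j)\}$, $j\in[m]$. Lemma~\ref{lem:cuts} forces $c_j=1-y_j$, so
\begin{equation}\label{eq:read}
g(I^y)_0+g(I^y)_{(m,j)}\equiv m+1+y_j\pmod 2.
\end{equation}

Suppose that $TB<m$. The hub has at most $2^{TB}<2^m$ possible sequences of states, so it has the same sequence on two inputs $I^y,I^z$ with $y\ne z$. Choose $j$ with $y_j\ne z_j$. For $0\le t\le T$ we have
\[
P_t((i,j);I^y)=P_t((i,j);I^z)\qquad\text{whenever }t<i<2m-t.
\]
Indeed, for $t=0$ all states are zero. For $t\ge1$ we have $2\le i\le 2m-2$, so the edges at $(i,j)$ carry the same inputs in both runs. The states that $(i,j)$ reads also agree: the hub's by the choice of $y,z$, and those at positions $i-1,i,i+1$ by induction.

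Since $T<m$, we may take $t=T$ and $i=m$. Thus neither $(m,j)$ nor the hub changes its output between the two runs, contradicting \eqref{eq:read}. Hence $TB\ge m>\sqrt n$.

\medskip
\emph{Upper bound for edge protocols.}
In round~1, every edge stores its input bit. In round~2, the spoke $\{0,(i,j)\}$ reads the spokes of wheel $j$, all of which meet it at the hub. It computes $c_j=\one[h_j(1)<h_j(0)]$ and stores $(i+c_j)\bmod 2$. All other edges store $0$. The hub outputs $0$, and each rim vertex outputs the bit on its spoke. By Lemma~\ref{lem:cuts}, the result is a MAP configuration. The second update of a spoke $e$ is one pass over $2m$ of its $|M_G(e)|\ge2m^2$ neighboring bits, and every other update takes constant time.
\end{proof}

\begin{remark}[The constants are optimal]
If $|\Phi|=1$, or if the edge protocol has one round, then the output at each vertex depends only on the inputs of its own edges. A node protocol with $T=B=1$ can produce the same output. So on any graph, a separation needs at least two potentials and two rounds.
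\end{remark}

\section{Depth separation with potentials independent of the graph}\label{sec:fixed}

The weights above are close together so that the spokes cannot break the alternation of a rim. An odd rim must break its alternation somewhere, and fixed potentials are enough to decide where.

\begin{theorem}\label{thm:fixed}
Theorem~\ref{thm:main} holds, with three rounds in place of two, for the class $\{\psi_0,\psi_1\}$ given by
\[
\psi_b(0,1)=\psi_b(1,0)=0,\qquad \psi_b(0,0)=2,\qquad \psi_b(1,1)=3+b.
\]
\end{theorem}

Let $m=\lfloor\sqrt n\rfloor+2$, and build $G$ as before from $m$ rims of length $L=2m+1\ge7$. Positions on a rim are taken modulo $L$. Write $b_{i,j}$ for the input bit of the rim edge $\{(i-1,j),(i,j)\}$.

\begin{claim}\label{claim:odd}
For each $j$, choose a position $c_j$ minimizing $b_{c_j,j}$. Then
\[
x_0=0,\qquad x_{(c_j+d,\,j)}=\one[d\text{ is even}]\quad(0\le d\le 2m)
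\]
is a MAP configuration. It is the only one if each rim has exactly one edge with bit $0$.
\end{claim}

\begin{proof}
Charge each triangle the energy of its rim edge and half the energy of each of its spokes. The charges add up to the total energy.

Suppose the hub has color $0$. A triangle is charged $1$ if its rim edge is bichromatic, $4$ if that edge is colored $00$, and $3+b$ if it is colored $11$ and has bit $b$. An odd rim has a monochromatic edge, so wheel $j$ has energy at least $L+2+\min_i b_{i,j}$, which $x$ attains. If exactly one edge of the rim has bit $0$, equality forces that edge to be colored $11$ and all others to be bichromatic. This determines the rim.

Suppose the hub has color $1$. Each triangle has a spoke colored $11$ or a rim edge colored $00$, so it is charged at least $3/2$. Every wheel then has energy at least $3L/2>L+3$, which is more than under $x$.
\end{proof}

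\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
For $y\in\{0,1\}^m$, let $I^y$ have $b_{y_j,j}=0$ for each $j$, and bit $1$ on all other edges. Claim~\ref{claim:odd} with $c_j=y_j$ gives \eqref{eq:read}. The inputs seen at positions $2,\dots,2m-2$ again do not depend on $y$. The argument following \eqref{eq:read} therefore applies unchanged and gives $TB\ge m$.

In the edge protocol, every edge first stores its input bit. In round~2, the spoke $\{0,(i,j)\}$ copies $b_{i,j}$ from the adjacent rim edge. In round~3, it scans the spokes of wheel $j$ for the first minimizing position $c_j$, and stores the bit $x_{(i,j)}$ of Claim~\ref{claim:odd}. Rim edges store $0$ after round~1, and outputs are read as before. Each update takes $O(|M_G(e)|)$ time.
\end{proof}

\section{Conclusions and future work}

The advantage of edge embeddings for MAP inference already appears when inference is one vote per wheel. In Section~\ref{sec:main} the hub knows all $m$ outcomes from the first round, and a node protocol is slow only because the hub must announce them $B$ bits at a time. Like the original protocol for this task, ours use the identities of the edges. It would be interesting to find an equally short MAP separation in which the edge protocol is symmetric.

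\end{document}
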